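# Autoregressive Ranking at Bounded Cost: Retrieve-and-Rerank, or Memorize the Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive Ranking (ARR) aims to replace the pipeline of a Dual Encoder (DE) and a Cross Encoder (CE) with one model that decodes document identifiers (docIDs). ARR can realize every ranking with constant hidden dimension, but that result lets the model know the whole corpus and does not count decoding steps. It leaves open whether ARR reaches CE quality more cheaply than the pipeline.

We prove that it does not, unless it memorizes. For every distribution of queries and documents, an ARR that stores $o(N)$ bits about an i.i.d. corpus of $N$ documents is matched at every cutoff by a corpus-independent sparse DE followed by a CE. The overhead is polynomial in the docID parameters, and a converse simulation holds. The theorem allows arbitrary docIDs under best-first search or sufficiently wide randomized beam search. For semantic docIDs it allows any decoder, provided memory times decoding work is $o(N)$. We then determine what memory buys: for product distributions, the information bottleneck curve gives the exact exponent relating corpus size, memory and forward passes.

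## 1 Introduction

Ranking a large corpus usually takes two stages. A **Dual Encoder (DE)** uses an index to find candidates, and a **Cross Encoder (CE)** scores each candidate jointly with the query. **Autoregressive Ranking (ARR)** instead searches a prefix tree of docIDs under the guidance of a language model (De Cao et al., 2021; Tay et al., 2022).

Rozonoyer et al. (2026) give a theoretical case for this replacement. A DE needs dimension linear in the corpus size to express all rankings, while an infinite-capacity ARR needs constant dimension. Their motivating hope is larger: that ARR offers the quality of a CE without its cost and without a separate index. Expressivity cannot settle this, because an infinite-capacity model can contain the corpus and scan it inside one forward pass.

We keep the model computationally unrestricted and count two resources: the bits it stores about the particular corpus, and its forward passes.

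- **We prove that ARR with little memory is equivalent to retrieve-and-rerank** (Theorem 3.5 and Proposition 3.6). Each can simulate the other with an arbitrarily small loss in recall, for every relevance model. A counterexample shows that the docIDs and the decoder cannot both be unrestricted (Proposition 3.7).
- **We derive an exact scaling law** (Theorem 4.1). For product distributions, we determine the optimal exponent of the number of passes at every memory budget. On a task that a DE of dimension $O(\log N)$ ranks optimally, an ARR covered by the theorem needs $N^{3/4-o(1)}$ passes without memory. To use only $N^{o(1)}$ passes, it needs $(3-o(1))N\log N$ bits.

## 2 Related Work

**Theory of Generative Retrieval.** Nguyen and Yates (2023) and Wu et al. (2024) relate generative scores to dense and multi-vector scores. Zhuo et al. (2020) and Wu et al. (2025) show that beam search over marginal probabilities can lose relevant items. Liu et al. (2026) optimize the trie under a model of beam survival. Pradeep et al. (2023) document the difficulty of scaling to millions of passages. *Our lower bounds hold for every network and every training loss.*

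**Near-Neighbor Search.** Dubiner (2010) analyzes data-independent bucketing by information theory. Andoni and Razenshteyn (2016) prove lower bounds for data-dependent hash functions with short descriptions. Andoni et al. (2017) prove tight bounds for data-independent "list-of-points" structures and conjecture a data-dependent extension. *Our pipelines are list-of-points structures. We reduce data-dependent tries to them, although a trie may be large enough to encode the whole corpus.*

**Information Bottleneck and DocID Design.** Du et al. (2024) propose the information bottleneck (Tishby et al., 1999) as a design principle for docIDs and test it empirically. Related tradeoffs govern two-stage search (Willems, 2009) and storage (Tuncel, 2009) in identification systems. *We prove that this curve determines the optimal decoding cost, with a converse that covers corpus-dependent docIDs.*

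**Techniques.** Our proofs borrow information-theoretic generalization bounds (Xu and Raginsky, 2017), arguments against preprocessing advice (Unruh, 2007), cell sampling (Panigrahy et al., 2010), and converses by change of measure (Tyagi and Watanabe, 2020).

## 3 The Cost of Ranking

Let $\mathcal Q$ and $\mathcal X$ be finite sets of possible queries and documents. Logarithms are base 2.

**Definition 3.1 (Ranking Task).** Fix a document distribution $\mu$ and a query model $W(q\mid x)$. The corpus $\mathcal D=(X_1,\dots,X_N)$ is i.i.d. from $\mu$. A gold index $G$ is independent and uniform in $[N]$, and the query is $Q\sim W(\cdot\mid X_G)$. The recall $\mathrm{R@}k$ of a ranker is the probability that $G$ is among its first $k$ outputs.

The posterior probability that $G=i$ is proportional to $W(Q\mid X_i)$. Thus $W$ is the **ideal CE**, and sorting by it maximizes every $\mathrm{R@}k$. Reciprocal rank and nDCG are weighted averages of the $\mathrm{R@}k$, so our comparisons extend to them.

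Both kinds of ranker below may use a shared seed that is independent of $(\mathcal D,G,Q)$.

### 3.1 Ranking via Retrieve-and-Rerank

**Definition 3.2 (Pipeline).** A pipeline with $m$ postings maps each query to a set of keys $a(q)$, and each document to a random set $e(x)$ of at most $m$ keys. Neither encoder depends on the corpus. Document $i$ is a *candidate* if $a(Q)\cap e(X_i)\ne\emptyset$, and the candidates are sorted by $W(Q\mid X_i)$. The pipeline has *cost* at most $C$ if, for every shared seed and every $q$,

$$\sum_{u\in a(q)}\Big(1+N\Pr_{X\sim\mu}[u\in e(X)]\Big)\le C .$$

The first stage is a DE with sparse binary embeddings, served by an inverted index. The cost counts the lists opened and their expected lengths, so the expected number of CE calls is at most $C+1$.

### 3.2 Ranking via Autoregressive Rankers

**Definition 3.3 (ARR).** Attach i.i.d. seeds $\omega=(\omega_1,\dots,\omega_N)$ to the documents. An ARR has three parts.

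1. Its **memory** $\theta$ is a function of $(\mathcal D,\omega)$ with at most $2^M$ values.
2. Its **docIDs** are at most $m$ strings in $[V]^L$ per document, where $V\ge2$. They are an arbitrary function of $(\mathcal D,\omega)$. Their prefixes, with the empty root, form the *trie*. The docIDs are *semantic* if those of document $i$ have the form $g_\theta(X_i,\omega_i)$.
3. Its **decoder** sees $\theta$, the query and independent coins $\xi$. On any trie it makes at most $T\ge1$ *passes*. A pass expands the root or a previously discovered node, and discovers that node's children.

The ARR *reaches* document $i$ if it discovers a docID that belongs to $i$ alone. It outputs reached documents in any order determined by $(\mathcal D,\omega,Q,\xi)$.

Knowledge of $\mu$ and $W$ is free, so pretraining does not count toward $M$. Memory counts what the weights, learned codebooks or prompt record about this particular corpus.

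**Definition 3.4 (Local Decoder).** A *score* of a node $v$ is a number determined by $\theta$, $q$, $\xi$, $v$ and the sets of valid tokens at the proper prefixes of $v$. Ties are broken in a fixed order. A decoder is *$\varepsilon$-local* if it is one of the following.

- **Best-first search** always expands the highest-scoring discovered, unexpanded internal node. It may stop early.
- **Jittered beam search** keeps the best $B_t$ candidates at depth $t$, where the $B_t$ are fresh independent uniform draws from $\{B+1,\dots,2B\}$. Here $T=2BL$, and we require $B\ge 10^9V^2m^2L^5/\varepsilon^7$.

Scores include cumulative log-probabilities, with or without renormalization over valid tokens. Greedy decoding and ancestral sampling are best-first searches: give score 1 to the nodes on the chosen paths and 0 to the rest. The same holds for any procedure that proposes strings without consulting the trie. This includes fixed-width beam search under the vocabulary-level constraint of Rozonoyer et al. (2026).

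### 3.3 The Equivalence

Proofs of the results below are in Appendix A.

**Theorem 3.5 (Pipelines Simulate ARR).** *Fix any ranking task, any ARR and $\varepsilon\in(0,1)$. In each of the following cases there is a pipeline with $O(m/\varepsilon)$ postings such that*

$$\mathrm{R@}k(\text{pipeline})\ \ge\ \mathrm{R@}k(\text{ARR})-\varepsilon\qquad\text{for all }k.$$

*(a) The docIDs are semantic, the decoder is arbitrary, and $MTV\le(\varepsilon/8)^3N$. The cost is $O(TVL\log V/\varepsilon)$.*

*(b) The docIDs are arbitrary, the decoder is $\varepsilon$-local, and $M\le(\varepsilon/4)^2N$. The cost is $O(TV^2mL/\varepsilon^3)$.*

Part (a) covers ordinary trie-constrained beam search. Its hypothesis has a simple reading. If each pass reads the whole memory, then $MT$ is the work per query, and we ask that this be well below the work of a corpus scan.

The difficulty in both parts is that the trie can encode the entire corpus even when $M=0$. We show that the decoder's route can be reproduced from a summary that is nearly independent of the gold document. That summary therefore indexes a fresh document about as well.

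**Proposition 3.6 (ARR Simulates Pipelines).** *Given a pipeline with $m$ postings and cost $C\ge1$, there is an ARR with $M=0$, hidden dimension 2, and at most $m$ semantic binary docIDs per document, of length $L=O(\log(|\mathcal Q||\mathcal X|NC/\varepsilon))$, that loses at most $\varepsilon$ in every $\mathrm{R@}k$. It may use beam search with any widths of at least $2C/\varepsilon$, or best-first search with $O(LC/\varepsilon)$ passes.*

**When the docID parameters and the lengths of queries and documents are polylogarithmic in $N$, the two architectures have the same cost–quality tradeoff up to polylogarithmic factors, under either hypothesis of Theorem 3.5.**

One might hope to allow arbitrary docIDs and an arbitrary decoder at once. This fails, because the paths in a beam can communicate by competing for its slots.

**Proposition 3.7 (A Restriction Is Necessary).** *There is a sequence of ranking tasks on which an ARR with $M=0$, $V=2$, $m=3$ and $L=O(\log^4N)$ attains $\mathrm{R@}1\to1$ by beam search of width 2. On the same tasks, every pipeline with $O(1)$ postings and cost $N^{1-\Omega(1)}$ has $\mathrm{R@}N\to0$.*

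## 4 A Scaling Law for Memory and Decoding

An ARR that stores the corpus can find the best document in $\lceil\log N\rceil$ passes. We now determine the tradeoff between this extreme and the regime of Section 3.

Let documents and queries consist of $n$ symbols, with $\mu=\mu_0^{\otimes n}$ and $W=W_0^{\otimes n}$ over fixed finite alphabets. Write $(X_0,Q_0)$ for one pair of symbols. Let $N=\lceil2^{nR}\rceil$, where $0<R<I(X_0;Q_0)$. By Shannon's random coding theorem, the ideal CE has $\mathrm{R@}1\to1$. The information bottleneck curve is

$$\mathrm{IB}(s)=\max\{I(U;Q_0):\ U-X_0-Q_0\text{ is a Markov chain},\ I(U;X_0)\le s\}.$$

It is concave, and the maximum over all $U$ is attained by a finite-valued $U$ (Witsenhausen and Wyner, 1975).

**Theorem 4.1 (Scaling Law).** *Fix $\kappa\ge0$ and $r\in(0,1]$. Consider ARRs with arbitrary docIDs, $o(1)$-local decoders, $V,L,m=N^{o(1)}$, memory $M\le(\kappa+o(1))N\log N$, and $\mathrm{R@}1\ge r-o(1)$. The least possible number of passes is $N^{\tau+o(1)}$, where*

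$$\boxed{\ \tau=\max\left\{0,\ 1-\frac{\mathrm{IB}\big(R(1+\kappa/r)\big)}{R}\right\}.\ }$$

*The upper bound is attained with hidden dimension 2 and one corpus-independent binary docID per document. It also holds for fixed-width beam search.*

In the optimal construction, each docID begins with a bottleneck code of its document, and the memory records which codes occur. **The trie supplies $\log N$ bits of resolution, and each stored bit per served document supplies one more.**

**Corollary 4.2 (A Task That Is Easy for DEs).** *Let documents be uniform in $\{\pm1\}^n$, and let the query flip each coordinate with probability $(1-\rho)/2$, where $0<\rho<1$. A DE of dimension $n=O(\log N)$ gives the optimal ranking. In Theorem 4.1 with $r=1$,*

$$\tau\ge\max\{0,\ 1-\rho^2(1+\kappa)\},$$

*with equality in the limit $R\to0$.*

*Proof.* The likelihood $W(q\mid x)$ decreases with $\|q-x\|_2$, so identity encoders are optimal. Let $\phi(z)=1-H_2((1-z)/2)$, where $H_2$ is binary entropy. Mrs. Gerber's lemma (Wyner and Ziv, 1973) gives $\mathrm{IB}(\phi(z))=\phi(\rho z)$ for $z\in[0,1]$. Since $\phi(z)\sim z^2/(2\ln2)$, the concave curve $\mathrm{IB}$ has slope $\rho^2$ at zero. ∎

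Taking $\rho=1/2$ gives the example in the introduction. The DE still needs a search index, and the corollary shows that ARR inherits this cost.

**Corollary 4.3 (Arbitrary Decoders).** *On the product tasks above, suppose an ARR has semantic docIDs, $V,L,m=N^{o(1)}$, $MTV=o(N)$, and $\mathrm{R@}1$ bounded away from zero. Whatever its decoder, $T\ge N^{1-\mathrm{IB}(R)/R-o(1)}$.*

*Proof.* We may assume $T\le N$. Apply Theorem 3.5(a) and then Proposition 3.6 with a small constant $\varepsilon$. This gives a best-first ARR with $M=0$, constant recall and $TN^{o(1)}$ passes. Now apply Theorem 4.1 with $\kappa=0$. ∎

***Remark:*** *What do these bounds leave out? They concern i.i.d. corpora, do not charge for computation inside an encoder, and have impractical constants. For $\kappa>0$, we do not prove the lower bound for fixed-width trie-constrained beam search in general. It does apply to successes in which the gold prefix is among the best $B$ valid prefixes at every depth, since a wider jittered beam preserves them. In-context ranking puts the whole candidate corpus into $\theta$, so its empirical success is consistent with our results.*

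## 5 Conclusion

For the docIDs and decoders studied here, an ARR with little corpus memory has the power of a sparse DE followed by a CE. With docID parameters of size $N^{o(1)}$, a polynomial improvement over that pipeline requires memorization. For product distributions, the information bottleneck gives the exact rate at which memory replaces forward passes. It remains open whether the same law holds for fixed-width trie-constrained beam search with semantic docIDs and large memory.

## A Proofs

All seeds and coins take finitely many values. When simulating a ranker, we fix its shared seed and average at the end. When bounding its recall, we fix its best shared seed.

We use two standard facts. For independent $Y_j$, we have $\sum_jI(Z;Y_j)\le I(Z;(Y_j)_j)$. By Pinsker's inequality, the law of $(Z,Y)$ is within total variation distance $\sqrt{I(Z;Y)/2}$ of the product of its marginals.

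### A.1 A Reduction to Coverage

Say that a pipeline *$\eta$-covers* an ARR if, for every $E\subseteq\mathcal Q\times\mathcal X$,

$$\Pr[(Q,X_G)\in E,\ G\text{ is reached}]\le\Pr[(Q,X_G)\in E,\ G\text{ is a candidate}]+\eta .$$

**Lemma A.1.** *If a pipeline $\eta$-covers an ARR, then the union of $\ell=\lceil1/\eta\rceil$ independent copies, on disjoint keys, loses at most $2\eta$ in every $\mathrm{R@}k$. Its postings and cost grow by a factor of $\ell$.*

*Proof.* Given $(Q,X_G)$, let $o$ be the probability that $G$ is reached, and $c$ the probability that it is a candidate in one copy. Taking $E=\{o>c\}$ gives $\mathbb E(o-c)_+\le\eta$. Given $(Q,X_G)$, the candidacy events are independent of each other and of the ARR. Hence

$$\Pr[G\text{ is reached but is not a candidate}]=\mathbb E[o(1-c)^\ell]\le\eta+\max_{0\le z\le1}z(1-z)^\ell\le2\eta .$$

Now condition on $\mathcal D$, $Q$ and all seeds and coins. Both outputs are determined, and the posterior of $G$ is still proportional to $W(Q\mid X_i)$. The pipeline's first $k$ outputs have at least the posterior mass of any set of at most $k$ candidates. Apply this to the candidates among the ARR's first $k$ outputs. ∎

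### A.2 Proof of Theorem 3.5(a)

Let $\eta=\varepsilon/8$. If $N<8/\eta$, use one key and rerank the whole corpus. Otherwise put $j=1+\lfloor M/\eta^2\rfloor$. The hypothesis gives $j\le N/2$ and $4(M+1)/N\le\eta$.

Write $Y_i=(X_i,\omega_i)$, with law $\lambda$. Let $J$ consist of $G$ and $j-1$ other uniformly chosen indices, and put $Z=(\theta,J,(Y_i)_{i\notin J})$. Given $J$, the index $G$ is uniform in $J$ and independent of the $Y_i$. Therefore

$$I(Z;Y_G)\le\tfrac1j\,I\big(\theta;(Y_i)_{i\in J}\mid J,(Y_i)_{i\notin J}\big)\le M/j\le\eta^2.\tag{1}$$

The *reference trie* consists of the root and the docID prefixes of the documents outside $J$. It is determined by $Z$. A *gap* is a string outside this trie whose parent is inside it. Let $\Gamma(y)$ be the set of gaps that are prefixes of strings in $g_\theta(y)$, so $|\Gamma(y)|\le m$.

Run the decoder with $(\theta,q,\xi)$ on the reference trie. Let $a(q)$ be the set of gaps whose parents it expands. Then $|a(q)|\le TV$.

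**The decoder finds a gap.** Condition on $(\mathcal D,\omega,G,Q,\xi)$, which fixes the run on the true trie. Call a discovered node *private* if it is a prefix of docIDs of $G$ only. For each other discovered node, choose a witness $i\ne G$ with a docID below it. Some witness lies in $J$ with probability at most $TV(j-1)/(N-1)\le2\eta$.

Suppose none does, and $G$ is reached. Consider the first pass that discovers a private node $u$. All earlier passes have the same answers in both tries, so the reference run also makes this pass. Thus $u\in a(Q)\cap\Gamma(Y_G)$.

**Removing popular gaps.** There are $K\le2V^L$ strings of length at most $L$. Put $h=4\ln(2K)$ and start with $F=\emptyset$. While some gap $u$ satisfies

$$\lambda\{y\notin F:u\in\Gamma(y)\}>h/N,$$

add $\{y:u\in\Gamma(y)\}$ to $F$.

After $s$ steps, $\lambda(F)\ge sh/N$. The set $F$ is specified by $\theta$ and $s$ strings, and it contains no $Y_i$ with $i\notin J$. A fixed set of mass at least $\max(t,sh/N)$ misses all these points with probability at most $e^{-Nt/4-sh/4}$. A union bound gives, for $t>0$,

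$$\Pr[\lambda(F)\ge t]\le2^M\sum_{s\ge1}K^se^{-sh/4}e^{-Nt/4}=2^Me^{-Nt/4}.$$

Integrating the minimum of this bound and 1 gives $\mathbb E\lambda(F)\le4(M+1)/N\le\eta$.

**The pipeline.** Generate $(Z,\xi)$ from an independent corpus and use it as the shared seed. The query encoder is $a$. To encode $x$, draw a fresh seed $\omega'$ and put $y=(x,\omega')$. Output $\Gamma(y)$ if $y\notin F$, and $\emptyset$ otherwise. Every key has probability at most $h/N$, so the cost is at most $TV(1+h)$.

By (1), replacing $(Y_G,Q)$ with a pair independent of $(Z,\xi)$ changes the joint law by at most $\eta$. The witness argument loses $2\eta$, and removing $F$ loses $\eta$. So the pipeline $4\eta$-covers the ARR, and Lemma A.1 finishes the proof. ∎

### A.3 Summarizing an Arbitrary Trie

Fix an integer $1\le h\le N$. A node is *heavy* if it is the root or has more than $h$ leaves below it. Other nodes are *light*. There are at most $1+NmL/h$ heavy nodes. A *light subtree* consists of a light child of a heavy node and all its descendants.

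Let $S_i$ be the set of deepest heavy ancestors of the docIDs that belong to $i$ alone. Then $|S_i|\le m$, and each node lies in at most $Vh$ of the sets $S_i$. To reach $i$, the decoder must expand a node of $S_i$.

**Lemma A.2 (Summary).** *Let $\eta\in(0,1)$. Suppose the decoder is best-first, or is jittered with $B\ge576L^3h^2/\eta^3$. There is a variable $Z$, computed from $(\mathcal D,\omega)$ and independent coins, that determines the heavy nodes and sets $a_Z(q)$ of at most $T$ heavy nodes, such that:*

1. *$I(Z;X_G)\le M/N+6VmL/h$.*
2. *$\Pr[u\in S_G\mid Z]\le Vh/N$ for every $u$.*
3. *Conditionally on $(\mathcal D,\omega,G,Q)$, we have $\Pr[G\text{ is reached}]\le\Pr[S_G\cap a_Z(Q)\ne\emptyset]+\eta$.*

*Proof.* Sample each light subtree independently with probability $1/h$. A node is *known* if it is heavy or lies in a sampled subtree. The known nodes are closed under taking ancestors, and their expected number is at most $1+2NmL/h\le3NmL/h$.

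Traverse the known nodes in depth-first order. For each of their $V$ possible children, record whether it is absent, heavy, sampled or unsampled. This is a prefix-free description of expected length at most $6VNmL/h$ bits.

Let $Z$ consist of this description, $\theta$, the score coins $\xi$ and, in the jittered case, fresh widths $B'_1,\dots,B'_L$. Then $I(Z;\mathcal D)\le M+6VNmL/h$, and $I(Z;X_G)\le I(Z;\mathcal D)/N$ gives item 1. Item 2 holds because $G$ is independent of $(Z,\mathcal D,\omega)$. For item 3, note that $Z$ and $q$ determine the score of every known node.

**Best-first search.** Only heavy nodes have heavy children. By induction, deleting all light nodes does not change the order in which heavy nodes are expanded. Let $a_Z(q)$ be the first $T$ nodes in that order, or all of them if there are fewer. Item 3 holds without error.

**Jittered beam search.** Fix the corpus, its seeds, the query and $\xi$. At each depth, add $2B$ known, childless dummy candidates ranked last. The true search now keeps exactly $B_t$ candidates at depth $t$. Let $c_t$ be the last one kept. The sequence $c=(c_1,\dots,c_L)$ determines all kept nodes. Different width sequences give different $c$, so each possible $c$ has probability $B^{-L}$.

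Simulate the search on known nodes. Give weight $w=h$ to light nodes and $w=1$ to heavy nodes and dummies. At depth $t$, keep the shortest initial segment of the sorted known candidates whose weight is at least $B'_t$. Let $a_Z(q)$ be the heavy nodes kept, including the root. There are at most $1+2B(L-1)\le T$ of them.

If the simulation produces the same $c$, it keeps the same heavy nodes as the true search. It therefore suffices to show that the two laws of $c$ are within total variation distance $\eta$.

Put $\gamma=\eta/(6L)$, so that $Lh^2\le\gamma B/2$. Call a width sequence $(b_t)$ *interior* if every $b_t$ lies in $[B+\gamma B,\,2B-\gamma B]$. The true sequence is interior with probability at least $1-3\gamma L=1-\eta/2$. Fix an interior sequence and its $c$.

For a light subtree $\sigma$, let $\chi_\sigma$ indicate that it is sampled. Let $n_{\sigma,t}\le h$ count its nodes kept by the true search at depth $t$. The known nodes among all those kept at depth $t$ have total weight

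$$\hat b_t=b_t+\sum_\sigma n_{\sigma,t}(h\chi_\sigma-1).$$

Suppose every $c_t$ is known and $B+h\le\hat b_t\le2B$ for all $t$. Once the simulation has produced $c_1,\dots,c_{t-1}$, it produces $c_t$ exactly when $\hat b_t-w(c_t)<B'_t\le\hat b_t$. Given such a sample, it therefore produces $c$ with probability $B^{-L}\prod_tw(c_t)$.

All the $c_t$ are known with probability at least $1/\prod_tw(c_t)$. Condition on this event. The at most $L$ subtrees that it forces into the sample add between $0$ and $Lh^2$ to $\hat b_t-b_t$. The other terms are independent and centered, with total variance at most $h\sum_\sigma n_{\sigma,t}^2\le2Bh^2$. By Chebyshev's inequality, their sum has absolute value below $\gamma B/2$ at every depth, except with probability

$$\frac{8Lh^2}{\gamma^2B}\le\frac\eta2.$$

In that case $B+h\le\hat b_t\le2B$ for all $t$.

The simulation thus gives every interior $c$ probability at least $(1-\eta/2)B^{-L}$. The two laws share mass at least $(1-\eta/2)^2\ge1-\eta$. ∎

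### A.4 Proof of Theorem 3.5(b)

Let $\eta=\varepsilon/4$ and $h=\lceil6VmL/\eta^2\rceil$. If $h>N$, rerank the whole corpus. Otherwise Lemma A.2 applies, since $h\le7VmL/\eta^2$ and $576\cdot49\cdot4^7<10^9$. It gives $I(Z;X_G)\le2\eta^2$.

Write $P$ for the law of $(Z,X_G,S_G,Q)$, which factors as

$$P(z)\,P(x\mid z)\,P(S\mid z,x)\,W(q\mid x).$$

The pipeline draws its shared seed $z$ from the law of $Z$ and uses the query encoder $a_z$. It accepts a document $x$ with probability $\min\{1,P(x\mid z)/\mu(x)\}$. An accepted document receives keys drawn from $P(S\mid z,x)$, and a rejected document receives none.

For a fresh gold pair, the accepted outcomes have measure

$$P(z)\,\min\{\mu(x),P(x\mid z)\}\,P(S\mid z,x)\,W(q\mid x).$$

This is dominated by $P$. By item 2, every key has probability at most $Vh/N$, so the cost is at most $T(1+Vh)$. By Pinsker's inequality, the missing mass is at most $\eta$. With item 3, the pipeline $2\eta$-covers the ARR. Apply Lemma A.1. ∎

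### A.5 Proof of Proposition 3.6

Discard keys that no query uses. At most $C|\mathcal Q|$ remain, and we name them by binary strings of equal length. For each $u\in e(x)$, give $x$ the docID $(u,x,\text{tag})$ in binary. Each document has one random tag of $\lceil\log(2N/\varepsilon)\rceil$ bits. The gold tag is unique except with probability $\varepsilon/2$.

A string is *live* for $q$ if it is a prefix or an extension of the name of a key in $a(q)$. Give the root probability 1, and give a string $v$ of length $t\ge1$ the probability

$$p(v\mid q)=\begin{cases}3^{-t}&v\text{ is live and }t<L,\\ 3^{-L}\,(1+W(q\mid x))/2&v=(u,x,\text{tag})\text{ is live},\\ 3^{-t}4^{-L}&\text{otherwise.}\end{cases}$$

Each child has at most a third of its parent's probability. Send the remainder to an extra token that is never valid, and mask invalid tokens without renormalizing. The embeddings $(1,0),(0,1),(0,0)$ realize every positive distribution on three tokens, so hidden dimension 2 suffices.

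Live trie nodes outrank all others. Their number at any depth is at most $|a(Q)|$ plus the number of postings of non-gold documents under keys in $a(Q)$. Those documents are independent of $Q$, so this bound has expectation at most $C$. It exceeds $2C/\varepsilon$ with probability at most $\varepsilon/2$.

Outside the two bad events, either decoder discovers every live leaf. Sort the reached documents by their best leaf probability, breaking ties as the pipeline does. If $G$ is a candidate, it is reached and ranked no lower than in the pipeline. ∎

### A.6 Proof of Proposition 3.7

Let $N=2^n$, and write document indices as $n$-bit strings. A document consists of $n$ independent uniform keywords of $3n$ bits. The query is a uniformly chosen keyword of the gold document. With probability $1-o(1)$, all keywords in the corpus are distinct.

**The trie.** There are $n$ phases, each of length $O(n^3)$. Phase $j\in\{0,\dots,n-1\}$ starts at *main nodes* labeled by $u\in\{0,1\}^j$. Put $b_j=\max\{0,n-j-\lceil\log n\rceil\}$.

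Split the keywords of the documents whose index begins with $u$ into buckets by their first $b_j$ bits. In total there are $\sum_j2^{j+b_j}\le2N$ buckets, each of expected size at most $2n^2$. By a Chernoff bound, all have size at most $4n^2$ with probability $1-o(1)$. A bucket's *table* lists its keywords, each with bit $j+1$ of its document's index. Truncate any table that is too long.

Main node $u$ has two children. One starts a *waiting path*, which forks into main nodes $u0$ and $u1$ at the last step of the phase. The other starts a complete binary tree of depth $b_j$. Each branch of this tree is a *reading path*, which continues by spelling its bucket's table and is then padded to the full docID length. Assign the reading paths as extra docIDs, at most two per document. After the last phase, main node $u$ has one child, a docID of document $u$.

**The scores.** Unspecified scores are 0.

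- Children of a main node $u$ score $2$ plus the last bit of $u$, taken as 0 at the root.
- At intermediate steps of a phase, its waiting path and its reading path that agrees with the first bits of $q$ score 2.
- At the last step, $u0$ scores 4 and $u1$ scores 2. The agreeing reading path scores 3 if its table pairs $q$ with bit 0, and 1 otherwise.

These scores $s(v)$ depend only on $q$ and $v$. As in A.5, the probabilities $5^{-|v|}(1+s(v)/4)$ realize their order at every depth.

Suppose the beam consists of the two children of $u$, where $u$ is a prefix of $G$. If the next bit of $G$ is 0, the phase ends with $u0$ and the reading path, and the next step keeps the children of $u0$. If the bit is 1, the phase ends with $u0$ and $u1$, and the next step keeps the children of $u1$. By induction, the best final leaf is the docID of $G$.

**The lower bound.** Consider a pipeline with $m'=O(1)$ postings and cost $C\le N^{1-2\gamma}$, where $\gamma>0$ is fixed. Put $\alpha_u=\Pr[u\in a(Q)]$ and $\beta_u=\Pr[u\in e(X)]$. Then

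$$\sum_u\alpha_u(1+N\beta_u)\le C,\qquad\sum_u\beta_u\le m'.$$

Keys with $\alpha_u>N^{-\gamma}$ have total $\beta_u$ at most $CN^{\gamma-1}=o(1)$, so they contribute $o(1)$ recall.

For the other keys, put $d=\lceil1/\gamma\rceil$. More than $d$ keywords of a document activate $u$ with probability at most $(n\alpha_u)^{d+1}$. So $u$ contributes at most $\beta_ud/n+(n\alpha_u)^{d+1}$. The sum is at most $m'd/n+n^{d+1}N^{-\gamma d}C=o(1)$. ∎

### A.7 Proof of Theorem 4.1

Put $R'=R(1+\kappa/r)$, and let $\nu=\nu_0^{\otimes n}$ be the law of $Q$.

**Upper bound.** Choose a finite-valued $U$ attaining $\mathrm{IB}(R')$. The covering, conditional typicality and joint typicality lemmas (El Gamal and Kim, 2011, Chapters 2–3) give a map $f$ from documents to a codebook of size $K\le2^{n(R'+o(1))}$, and sets $A(u)\subseteq\mathcal Q$, such that

$$\Pr[Q\in A(f(X_G))]\to1,\qquad\nu(A(u))\le2^{-n(\mathrm{IB}(R')-o(1))}\ \text{ for all }u.$$

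Here $f(x)$ is a codeword jointly typical with $x$ when one exists, and $A(u)$ consists of the queries jointly typical with $u$.

Let $s=\lceil rN\rceil$, and store the set $\theta=\{f(X_i):i\le s\}$. The memory is at most

$$\log\binom{K+s}{s}\le s\log\big(e(1+K/s)\big)\le(\kappa+o(1))N\log N.$$

Use the construction of A.5 with $e(x)=\{f(x)\}$, with $a(q)=\{u\in\theta:q\in A(u)\}$, and with tags of $\lceil2\log N\rceil$ bits. Then $L=O(n)$.

Every stored key is occupied. So the number of live trie nodes at any depth is at most $\#\{i:Q\in A(f(X_i))\}$, whose expectation is at most

$$1+N2^{-n(\mathrm{IB}(R')-o(1))}=N^{\tau+o(1)}.$$

A width $n$ times this bound, or the corresponding best-first budget, finds every live leaf with probability $1-o(1)$. The gold leaf is live with probability at least $r-o(1)$. With probability $1-o(1)$, its tag is unique and $G$ is the CE's first choice. Hence $\mathrm{R@}1\ge r-o(1)$.

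**Lower bound.** We use only that $G$ is reached with probability at least $r-o(1)$. Suppose the decoder is $\varepsilon$-local with $\varepsilon=o(1)$. Apply Lemma A.2 with $\eta=\varepsilon/4$ and $h=6VmL$. For large $n$, there are at most $N$ heavy nodes, and $I(Z;X)\le M/N+1$, where $X=X_G$.

The event $S_G\cap a_Z(Q)\ne\emptyset$ has probability $p\ge r-o(1)$. Let $P'$ be the law conditioned on this event, and let $U$ be the first node of the intersection. Primes refer to $P'$. We have

$$P'(z,u,x,q)\le p^{-1}P(z,x)\,P(u\in S_G\mid z,x)\,W(q\mid x).\tag{2}$$

Define

$$\alpha=\mathbb E'\log\frac{P'(X\mid Z,U)}{\mu(X)},\qquad\beta=\mathbb E'\log\frac{P'(Q\mid Z,U)}{\nu(Q)},\qquad\delta=\mathbb E'\log\frac{P'(Q\mid Z,U,X)}{W(Q\mid X)}.$$

We bound these three quantities using the fact that relative entropy to a measure of mass at most 1 is nonnegative.

*Step 1: $\delta=o(n)$.* The measure $P(z,x)P(u\in S_G\mid z,x)/m$ has mass at most 1. So (2) and the chain rule give $\delta\le\log(m/p)$.

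*Step 2: $\alpha\le n(R'+o(1))$.* Let $\imath=\log\big(P(X\mid Z)/\mu(X)\big)$. We have $P'(z,u,x)\le P(z,x)/p$. The measure $P(z)/N$, on pairs $(z,u)$ with $u$ heavy, has mass at most 1. Therefore $\alpha\le\mathbb E'\imath+\log(N/p)$.

Since $t\log(1/t)\le1$ on $[0,1]$, the negative part of $\imath$ has $P$-expectation at most 1. Hence

$$\mathbb E'\imath\le\frac{\mathbb E\,\imath_+}{p}\le\frac{I(Z;X)+1}{p}\le(\kappa/r+o(1))\log N .$$

*Step 3: $\beta\ge\log N-\log T-o(n)$.* Item 2 of Lemma A.2 gives $P'(z,u)\le P(z)Vh/(pN)$. Thus $H'(U\mid Z)\ge\log(pN/(Vh))$. Also $H'(U\mid Z,Q)\le\log T$, because $U\in a_Z(Q)$. The claim follows from $\beta\ge I'(Z,U;Q)\ge I'(U;Q\mid Z)$.

*Step 4: Reduction to one symbol.* Choose $t$ uniformly in $[n]$. Let $\pi$ be the conditional law, under $P'$, of the $t$-th symbol pair of $(X,Q)$ given $(Z,U)$ and the earlier pairs. This is a random distribution, with marginals $\pi_X$ and $\pi_Q$. The chain rule gives

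$$n\,\mathbb E D(\pi\|\mu_0W_0)=\alpha+\delta .$$

By convexity, extra conditioning cannot decrease the expected divergence from a fixed distribution. The chain rules for $X$ alone and for $Q$ alone therefore give

$$n\,\mathbb ED(\pi_X\|\mu_0)\ge\alpha,\qquad n\,\mathbb ED(\pi_Q\|\nu_0)\ge\beta .$$

Since $D(\pi\|\mu_0W_0)=D(\pi_X\|\mu_0)+D(\pi\|\pi_XW_0)$, Steps 1 and 2 imply

$$\mathbb ED(\pi_X\|\mu_0)\le R'+o(1),\qquad\mathbb ED(\pi\|\pi_XW_0)\le\delta/n\to0 .$$

Moreover, $D(\mathbb E\pi\|\mu_0W_0)\le D(P'_{XQ}\|\mu W)/n\le\log(1/p)/n\to0$.

The variable $\pi$ lies in the compact simplex over the support of $\mu_0W_0$, where all these divergences are continuous. Take a subsequence on which $\beta/n$ tends to its limit superior and $\pi$ converges in distribution to some $\pi^*$. Then $\mathbb E\pi^*=\mu_0W_0$, and $\pi^*=\pi^*_XW_0$ almost surely.

Drawing $(X_0,Q_0)$ from $\pi^*$ thus gives a Markov chain $\pi^*-X_0-Q_0$ with the correct marginal law. It satisfies $I(\pi^*;X_0)\le R'$ and $I(\pi^*;Q_0)\ge\limsup\beta/n$. Hence $\beta\le n(\mathrm{IB}(R')+o(1))$.

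By Step 3, $\log T\ge n(R-\mathrm{IB}(R'))-o(n)$. Together with $T\ge1$, this gives $T\ge N^{\tau-o(1)}$. ∎
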